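# When Does Held-Out Go-CART Overfit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Go-CART estimates the graph of a Gaussian vector $Y\in\mathbb R^p$ given covariates $X\in[0,1]^d$ by fitting a graphical model in each leaf of a dyadic tree. Its held-out version chooses, among all dyadic trees and without a penalty, the one that scores best on a validation sample. We ask how large this tree is, and find a phase transition. If a leaf has $q$ parameters and the validation sample is $r$ times the training sample, the critical number of covariates has order $(1+r/4)^{q/2}$. For large $q$ we locate it within a factor $2+o(1)$. When $4d<(1+r/4)^{q/2}$, the selected tree stays bounded and attains the parametric rate. From the critical value on, only the minimum leaf size stops its growth, and the estimator can be inconsistent even when $Y$ is independent of $X$. We also prove a finite sample oracle inequality with no complexity term, valid for arbitrary mean and covariance functions.

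## 1. Introduction

Let $G(x)$ be the conditional independence graph of $Y$ given $X=x$. Liu, Chen, Lafferty and Wasserman (2010) estimate $G(\cdot)$ by Go-CART, which partitions the covariate space with a dyadic tree and fits a sparse Gaussian model in each leaf. They select the tree either by penalized risk or by held-out risk, and prefer the latter in practice.

Their guarantees for the held-out version leave one quantity uncontrolled. The oracle inequality contains a random term that grows with the size of the selected tree. The consistency theorem says that the selected partition refines the true one, but not by how much. This matters because a single validation sample must judge exponentially many trees. Yet their greedy implementation returned exactly the true partition in 82 of 100 simulations.

So how large is the selected tree? Each useless leaf adds estimation error in $q$ parameters, which the validation sample can detect. It also multiplies the number of available trees by about $4d$. We show that the contest between these effects is governed by

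$$\Delta=\Delta(q,r)=(1+r/4)^{q/2}.$$

A leaf with edge set $E$ has $q=2p+|E|$ parameters. A high dimensional response therefore protects against overfitting, and the region with the sparsest graph sets the limit. For an ordinary regression tree, where $q=1$, the validation sample must be of order $d^2$ times the training sample.

Section 2 reviews earlier work, and Section 3 defines the estimator. Section 4 states the results, and Section 5 evaluates them in two examples. The proofs are in the appendix.

## 2. Selecting a Tree on Held-Out Data

Three lines of work bear on the question.

**Validation Bounds.** Oracle inequalities for validation pay for the logarithm of the number of candidates (van der Laan, Dudoit and Keleş, 2004; Arlot and Lerasle, 2016). For trees with a fixed minimum leaf size, this logarithm is proportional to the sample size. Arlot and Celisse (2010) advise against applying cross-validation directly to exponential collections, except possibly with a vanishing training fraction. Such a fraction is also needed to identify a fixed linear model (Shao, 1993), though not always to compare nonparametric procedures (Yang, 2007). We determine when a fixed fraction suffices for the collection of all dyadic trees.

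**Penalized Selection.** Large collections can be handled with a penalty. See Wegkamp (2003) for held-out risk, and Scott and Nowak (2006) and Xu, Ghosh and Tan (2026) for trees. The closest precedent for our transition is due to Birgé and Massart (2007), who show that the dimension selected by penalized Gaussian least squares explodes when the penalty is too small. Here training error takes the place of the penalty. The idea that the risks of the candidates can pay for their number goes back to Shibata (1981). Our upper bounds combine it with the coding argument of Barron and Cover (1991) and Zhang (2006).

**Reduced Error Pruning.** Oates and Jensen (1999) and Elomaa and Kääriäinen (2001) explain why pruning a given classification tree on validation data can retain large subtrees that fit noise. In their analyses, pruned leaves are relabeled using the validation data. In Go-CART the leaves are fitted on the training data, and both success and failure occur.

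## 3. Held-Out Go-CART

Assume that $Y$ given $X=x$ has density $f_x=N_p(\mu(x),\Sigma(x))$. We observe a training sample of size $n_1$ and an independent held-out sample $(x_i',y_i')$ of size $n_2=rn_1$. Put $n=n_1+n_2$.

### 3.1. Dyadic Partitioning Trees

A dyadic partitioning tree (DPT) $T$ is built from $[0,1]^d$ by repeatedly halving a cell along one coordinate. Its $m_T$ leaves form a partition $\Pi(T)$. For $N\in\{2,4,8,\dots,\infty\}$, let $\mathcal T_N$ consist of the DPTs whose cells have all sides at least $1/N$.

A *leaf rule* maps the training points in a cell to $J$ candidate Gaussian densities. For instance, it may run the graphical lasso at $J$ tuning parameters. A *fit* is a DPT together with a choice of candidate in each leaf. We denote it by $T$ as well, and its conditional density by $\hat f_{T,x}$.

There are $\mathrm{Cat}_{m-1}d^{m-1}J^m$ fits with $m$ leaves, where the Catalan numbers satisfy $\sum_{s\ge0}\mathrm{Cat}_s4^{-s}=2$. Hence

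$$\sum_T(4dJ)^{-m_T}\le1.\tag{3.1}$$

Let $n_A$ be the number of training points in a cell $A$. A fit is *admissible* if $n_A\ge n_0$ in every leaf. Liu et al. impose a minimum leaf size of this kind in their experiments.

### 3.2. The Estimator

Define the held-out log-likelihood ratio

$$L(T)=\sum_{i=1}^{n_2}\log\frac{\hat f_{T,x_i'}(y_i')}{f_{x_i'}(y_i')}=\sum_{A\in\Pi(T)}L(A),$$

where $L(A)$ collects the terms with $x_i'\in A$.

**Definition 3.1.** The *held-out Go-CART estimator* $\hat T$ maximizes $L(T)$ over admissible fits with trees in $\mathcal T_N$. Equivalently, it minimizes the held-out negative log-likelihood.

Write $K(f,f')$ for the Kullback–Leibler divergence and $H(f,f')=1-\int\sqrt{ff'}$ for the squared Hellinger distance. Let $K(T)$ and $H(T)$ be the averages of $K(f_X,\hat f_{T,X})$ and $H(f_X,\hat f_{T,X})$ over a new $X$. For $0<\alpha\le1/2$ put

$$K_\alpha(T)=\frac1\alpha\Big(1-\mathbb E_{X,Y}\Big[\big(\hat f_{T,X}(Y)/f_X(Y)\big)^\alpha\Big]\Big).$$

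As $\alpha$ decreases from $1/2$ to $0$, $K_\alpha(T)$ increases from $2H(T)$ to $K(T)$.

### 3.3. The Critical Dimension

Let $Z,Z'$ be independent $\mathbb R^q$-valued white noises on $[0,1]^d$, representing the two samples. For a unit vector $\phi\in L^2$ put

$$\ell[\phi]=\sqrt r\,Z(\phi)^TZ'(\phi)-\tfrac r2\|Z(\phi)\|^2.$$

Let $\ell(A)=\ell[\mathbf 1_A/\sqrt{|A|}]$ and $\ell(T)=\sum_{A\in\Pi(T)}\ell(A)$. Appendix A.3 shows that $\ell$ is the limit of $L$ where $f_x$ is constant.

The *gain* from halving $A$ along coordinate $k$ into $A_L,A_R$ is $g(A,k)=\ell[\phi_{A,k}]$, where $\phi_{A,k}=(\mathbf 1_{A_L}-\mathbf 1_{A_R})/\sqrt{|A|}$. An orthogonal change of basis gives

$$\ell(T)=\ell([0,1]^d)+\sum_{\text{splits }(A,k)\text{ of }T}g(A,k).\tag{3.2}$$

For fixed $T$ these $m_T$ terms are independent copies of one variable $g_q$. Direct integration gives

$$\mathbb Eg_q=-\frac{rq}2,\qquad \mathbb Ee^{g_q/2}=\frac1\Delta,\qquad \pi(q):=\mathbb P(g_q>0)=\mathbb P\Big(t_q>\frac{\sqrt{rq}}2\Big),\tag{3.3}$$

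where $t_q$ has Student's distribution with $q$ degrees of freedom.

**Definition 3.2.** Let $w(d,N)=\mathbb E\max_{T\in\mathcal T_N}\ell(T)$, which is nondecreasing in $d$ and $N$. The *critical dimension* $d_c(q,r)$ is the least $d$ such that $w(d,N)>0$ for some finite $N$.

## 4. Theoretical Properties

The first result places no condition on $\mu(\cdot)$, $\Sigma(\cdot)$, the law of $X$, or the way precision matrices are estimated.

**Theorem 4.1.** *For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. Suppose that every candidate in a cell is centered at the cell's sample mean, and that $n_1\ge n_0\ge C_\epsilon\log(5dJ)$. Put*

$$\tau=\frac1r\Big[4(1+\epsilon)\big((5dJ)^{2/p}-1\big)+\frac{C_\epsilon\log(5dJ)}{n_0}\Big].$$

*If $\tau/2<\alpha\le1/2$, then every admissible fit $\tilde T$, chosen in any way from both samples, satisfies*

$$\Big(1-\frac\tau{2\alpha}\Big)\mathbb EK_\alpha(\tilde T)\le-\frac{\mathbb EL(\tilde T)}{n_2}.\tag{4.1}$$

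*In particular, with the minimum over admissible fits with trees in $\mathcal T_N$,*

$$\mathbb EK_\alpha(\hat T)\le\Big(1-\frac\tau{2\alpha}\Big)^{-1}\,\mathbb E\min_TK(T).\tag{4.2}$$

Neither the size of $\hat T$ nor the number of trees appears, and there is no remainder. If $r$ is fixed and $\log(5dJ)=o(\min(p,n_0))$, we may take $\alpha=\sqrt\tau\to0$, and the leading constant tends to one. Inequality (4.1) also covers greedy search.

For large $n_0$, the condition $\tau<1$ reads $5dJ<(1+r/(4+4\epsilon))^{p/2}$. To see that such a condition is necessary, we turn to a correctly specified model. From now on the model, the leaf rule, $d$ and $r$ are fixed, $n\to\infty$, and $n_0=o(n)$.

**Assumption 4.1.** $X$ is uniform on $[0,1]^d$. There are a DPT $T^*$ with leaves $C_j$ and distinct Gaussian densities $f_j$ such that $f_x=f_j$ for $x\in C_j$. A single leaf is allowed.

**Assumption 4.2.** $J=1$, and the leaf rule uses only the responses in the cell. For each $j$, there is a regular exponential family of dimension $q_j$ containing $f_j$ with the following property. The output $\hat f^{(k)}$ of the rule on $k$ independent draws from $f_j$ equals the maximum likelihood estimate in this family with probability tending to one, and $k\,\mathbb EK(f_j,\hat f^{(k)})\to q_j/2$.

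Appendix A.3 verifies Assumption 4.2 for three rules:

1. The sample mean with a known common covariance matrix. Here $q_j=p$.
2. The norm-constrained likelihood estimator in Definition 3.2 of Liu et al., when the true parameters are interior to the constraint sets. Here $q_j=p(p+3)/2$.
3. The likelihood refit on a selected graph that equals the true edge set $E_j$ with probability $1-o(k^{-2})$. Thresholding the inverse sample covariance at $k^{-1/4}$ is one such selector. Here $q_j=2p+|E_j|$.

Put $d^*=\min_jd_c(q_j,r)$. At fixed resolution, the size of the tree jumps at $d^*$ from bounded to a constant fraction of the finest grid.

**Theorem 4.2.** *Under Assumptions 4.1 and 4.2, for each finite $N$ with $T^*\in\mathcal T_N$, the limit $\bar m(N)=\lim_n\mathbb Em_{\hat T}$ exists.*

*(a) If $d\le d^*-2$, then $\bar m(N)\le\sum_j rq_j/(2\,\mathbb Eg_{q_j}^+)$ for all such $N$.*

*(b) If $d\ge d^*$, then $\bar m(N)\ge cN^d$ for a constant $c>0$ not depending on $N$.*

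The next theorem locates the jump.

**Theorem 4.3.** *For each $r_0>0$ there is a constant $C$ such that, for all $q\ge1$ and $r\ge r_0$,*

$$\tfrac14\Delta(q,r)<d_c(q,r)\le C\Delta(q,r).$$

*As $q\to\infty$, $C$ can be replaced by $\frac12+o(1)$, uniformly in $r\ge r_0$.*

Finally, we remove the limit on resolution. Write $U_n\asymp_Pa_n$ if both $U_n/a_n$ and $a_n/U_n$ are bounded in probability.

**Theorem 4.4.** *Under Assumptions 4.1 and 4.2, let $N=\infty$, and let $n_0$ exceed a sufficiently large constant.*

*(a) If $4d<\min_j\Delta(q_j,r)$, then $m_{\hat T}=O_P(1)$, $K(\hat T)=O_P(1/n)$, and $\Pi(\hat T)$ refines $\Pi(T^*)$ with probability tending to one. Moreover, with $\beta=d\sum_j\pi(q_j)$,*

$$1-e^{-\beta}-o(1)\le\mathbb P\big(\Pi(\hat T)\ne\Pi(T^*)\big)\le4\beta+o(1).$$

*(b) If $d\ge d^*$, then $m_{\hat T}\asymp_Pn/n_0$ and $H(\hat T)\asymp_P1/n_0$. In particular, $\hat T$ is inconsistent when $n_0$ is fixed.*

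Rule 1 is covered by Theorem 4.1. For this rule and constant $f_x$, the oracle risk in (4.2) is at most $p/(2n_1)$. Yet once $d\ge C(1+r/4)^{p/2}$, the left side of (4.2) is at least of order $1/n_0$. Thus the exponential rate at which Theorem 4.1 allows $d$ to grow with $p$ cannot be improved.

## 5. Numerical Examples

The numbers below are evaluations of our formulas with an equal split, $r=1$.

### 5.1. Sparse Graphs

The synthetic design of Liu et al. has $d=10$, $p=20$, and 22 regions with 10 edges each. Under rule 3, $q=50$ and $\Delta\approx265$, so Theorem 4.4(a) applies. We have $\pi(50)\approx4.4\times10^{-4}$ and $\beta\approx0.098$. With the sharper upper bound (A.6), the asymptotic probability of exact recovery lies between $0.89$ and $0.91$.

Their observed frequency of $0.82$ came from greedy search with tuning on the held-out data, so the comparison is only indicative. It suggests that occasional spurious splits would persist with unlimited data.

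### 5.2. A Scalar Response

Take $p=1$ with unknown mean and variance, so $q=2$. Then $\mathbb Ee^{\theta g_2}=(1+\theta-\theta^2)^{-1}$. Hence $\mathbb P(g_2>x)=ae^{-\varphi x}$ for $x\ge0$, where $\varphi=(1+\sqrt5)/2$ and $a=1/(1+\varphi^2)$. The $d$ gains at the root are independent, so trees with at most one split give

$$w(d,2)\ge-1+\frac1\varphi\sum_{i=1}^d\frac{1-(1-a)^i}{i}.$$

At $d=10$ the right side is about $0.02$. Thus the same ten covariates make held-out Go-CART inconsistent for a scalar response.

## 6. Conclusions

Held-out Go-CART regularizes itself when its leaves have many parameters compared with $\log d$. Beyond a critical dimension of order $(1+r/4)^{q/2}$, it selects a tree of the largest order allowed.

We have not determined the exact constant in $d_c/\Delta$, the case $d=d^*-1$ at fixed resolution, or the behavior at unlimited resolution between the two ranges of Theorem 4.4. The lower bounds concern the global optimizer, and greedy search may have a different threshold.

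## Appendix A. Proofs of Technical Results

### A.1. A Basic Inequality

For a cell $A$ of positive probability, let $h_A$ be the minimum of $\mathbb E_X[H(f_X,\hat f)\mid X\in A]$ over its candidates $\hat f$.

**Lemma A.1.** *Let $u>0$ and $0<\delta\le1$. Suppose that $\mathbb E[e^{-ukh_A}\mid n_A=k]\le\gamma_0$ for all $A$ and all $k\ge n_0$. Put $t=(1+\delta)u$ and $\gamma=\gamma_0+e^{-\delta^2n_0/6}$. Then, for $0\le\alpha\le1/2$ and any data-dependent admissible fit $\tilde T$,*

$$\mathbb E\exp\big\{\alpha L(\tilde T)+\alpha n_2K_\alpha(\tilde T)-tn_1H(\tilde T)-m_{\tilde T}\log(4dJ\gamma)\big\}\le1,\tag{A.1}$$

*where the first two terms are omitted if $\alpha=0$. With $t=0$ and $\gamma=1$, (A.1) holds without any hypothesis.*

*Proof.* Fix $T$. Given the training data, $e^{\alpha L(T)}$ has mean $(1-\alpha K_\alpha(T))^{n_2}\le e^{-\alpha n_2K_\alpha(T)}$. By (3.1), it suffices to show that

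$$\mathbb E\big[e^{-tn_1H(T)};\,T\text{ admissible}\big]\le\gamma^{m_T}.$$

Put $\lambda_A=n_1\mathbb P(X\in A)$, so that $n_1H(T)\ge\sum_A\lambda_Ah_A$. Given the counts, the leaves are independent. Also $t\lambda_A\ge un_A$ whenever $n_A\le(1+\delta)\lambda_A$. The expectation is therefore at most $\mathbb E\prod_AF_A(n_A)$, where

$$F_A(k)=\gamma_0+\mathbf 1\{k\ge\max(n_0,(1+\delta)\lambda_A)\}.$$

Multinomial counts are negatively associated, so $\mathbb E\prod F_A(n_A)\le\prod\mathbb EF_A(n_A)$ for nonnegative nondecreasing $F_A$ (Joag-Dev and Proschan, 1983). Chernoff's bound gives $\mathbb EF_A(n_A)\le\gamma$. ∎

### A.2. Proof of Theorem 4.1

Choose $\delta\in(0,1/12)$ with $(1+\delta)/(1-6\delta)\le1+\epsilon$. There is $\eta\in(0,\delta]$, depending only on $\delta$, such that $h=H(N(v,S),N(v',S'))\le\eta$ implies

$$S'\succeq(1-\delta)S\qquad\text{and}\qquad h\ge\tfrac{1-\delta}8(v-v')^TS^{-1}(v-v').\tag{A.2}$$

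In one dimension this follows from

$$1-h=\Big(\frac{2\sqrt{SS'}}{S+S'}\Big)^{1/2}\exp\Big\{-\frac{(v-v')^2}{4(S+S')}\Big\}.$$

The general case follows by projecting onto each direction, since projection does not increase $H$.

Fix a cell $A$, condition on $n_A=k$, and let $P_A$ be the law of $X$ given $X\in A$. If no Gaussian $f^\circ$ has $\int H(f_x,f^\circ)\,dP_A<\eta^2$, then $h_A\ge\eta^2$.

Otherwise, take such an $f^\circ$, with covariance $S_0$. The set $B=\{x\in A:H(f_x,f^\circ)\le\eta\}$ has $P_A(B)\ge1-\eta$. On $B$, (A.2) gives $(1-\delta)S_0\preceq\Sigma(x)\preceq S_0/(1-\delta)$. Let $\bar y$ be the sample mean and $V_x=S_0^{-1/2}(\bar y-\mu(x))$. Applying (A.2) to $f_x$ and any candidate gives

$$h_A\ge(1-\eta)\int\min\big\{\eta,\ (1-\delta)^2\|V_x\|^2/8\big\}\,dP_B(x).$$

By Jensen's inequality,

$$e^{-ukh_A}\le e^{-uk\eta^2}+\int\exp\big\{-uk(1-\delta)^3\|V_x\|^2/8\big\}\,dP_B(x).$$

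By Hoeffding's inequality, at least $(1-2\delta)k$ of the training covariates lie in $B$, except with probability $e^{-2\delta^2k}$. Given such covariates, $V_x$ is Gaussian with covariance at least $(1-2\delta)(1-\delta)I/k$. A Gaussian vector $V$ with covariance $S$ and any mean satisfies $\mathbb Ee^{-b\|V\|^2/2}\le\det(I+bS)^{-1/2}$ for $b\ge0$. In both cases, then, Lemma A.1 applies with

$$\gamma_0=\big(1+(1-6\delta)u/4\big)^{-p/2}+e^{-\eta^2un_0}+e^{-2\delta^2n_0}.$$

Take $u=\tau r/(1+\delta)$, so that $tn_1=\tau n_2$. The first term of $\gamma_0$ is at most $1/(5dJ)$. For large $C_\epsilon$, the three exponential terms of $\gamma$ total at most $1/(20dJ)$. Thus $4dJ\gamma\le1$.

Jensen's inequality in (A.1), together with $H\le K_\alpha/2$, gives (4.1). For (4.2), let $T^\circ$ minimize $K$. It depends only on the training data, so $-\mathbb EL(\hat T)\le-\mathbb EL(T^\circ)=n_2\mathbb EK(T^\circ)$. ∎

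### A.3. Consequences and Examples of the Assumptions

**Cells inside a true leaf.** Write the family in Assumption 4.2 as $f_j\exp\{\theta^T\psi-b(\theta)\}$, where $\psi$ has mean zero and identity covariance under $f_j$. Then $b(\theta)=\|\theta\|^2/2+O(\|\theta\|^3)$. The estimate from $k$ points is $\hat\theta=\bar\psi+o_P(k^{-1/2})$, and

$$kH(f_j,\hat f^{(k)})\Rightarrow\chi^2_{q_j}/8.$$

Let $B\subset C_j$ be a cell holding $\lambda(1+o(1))$ training points and $r\lambda(1+o(1))$ held-out points, where $\lambda\to\infty$. Consider finitely many subcells $A$, fixed relative to $B$. With probability tending to one,

$$L(A)=\sum_{x_i'\in A}\{\hat\theta_A^T\psi(y_i')-b(\hat\theta_A)\}.$$

After rescaling $B$ to the unit cube, the central limit theorem gives

$$(L(A))_A\Rightarrow(\ell(A))_A\qquad\text{with }q=q_j.\tag{A.3}$$

This holds conditionally on the two counts. Disjoint cells $B$ have independent limits.

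**Cells meeting two true leaves.** Dyadic intervals are nested or disjoint. So $|A\cap C_j|\ge|A||C_j|$ whenever the intersection has positive volume. If this happens for two values of $j$, the triangle inequality for $\sqrt H$ gives

$$h_A\ge\tfrac12\min_j|C_j|\min_{i\ne j}H(f_i,f_j)>0.\tag{A.4}$$

Combining the two kinds of cell and using bounded convergence, for fixed $u$ and $\delta$ Lemma A.1 holds with

$$\gamma\to\max_j(1+u/4)^{-q_j/2}\qquad\text{as }n_0\to\infty.\tag{A.5}$$

**The three rules.** Rule 1 has $k\,\mathbb EK=p/2$ exactly. For rules 2 and 3, outside an event of probability $o(k^{-2})$, the norm $\|\bar\psi\|$ is below a small constant and the rule returns the maximum likelihood estimate. There $kK\le Ck\|\bar\psi\|^2$, which is uniformly integrable, and $kK\Rightarrow\chi^2_{q_j}/2$. By Cauchy–Schwarz, it remains to check that $\mathbb EK^2=O(1)$. Now

$$0\le2K=\operatorname{tr}\big[\hat\Omega\big(\Sigma+(\hat\mu-\mu)(\hat\mu-\mu)^T\big)\big]-\log\det\hat\Omega+\text{const}.$$

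Both rules minimize the training average of $(y-\mu)^T\Omega(y-\mu)-\log\det\Omega$. So $-\log\det\hat\Omega$ is at most this average at a fixed feasible parameter, which has bounded moments. Under rule 2, the constraints bound the trace term. Under rule 3, the sample covariance $S$ satisfies $\operatorname{tr}(S\hat\Omega)=p$, so $\operatorname{tr}\hat\Omega\le p\|S^{-1}\|$. The moments of $\|S^{-1}\|$ and $\hat\mu$ are bounded for large $k$.

### A.4. Proof of Theorem 4.2

All trees in the finite set $\mathcal T_N$ are admissible with probability tending to one. If $\Pi(T)$ does not refine $\Pi(T^*)$, then $H(T)$ is bounded below by (A.4). Since $e^{L(T)/2}$ has conditional mean at most $e^{-n_2H(T)}$, we get $L(T)\to-\infty$ in probability. On the other hand, $L(T^*)=O_P(1)$.

A dyadic split of a cell $A$ either leaves $A\cap C_j$ whole or halves it. Hence the refining partitions are exactly those made of one DPT partition of each $C_j$. After rescaling $C_j$, its available trees form a class $\mathcal S$ with $\mathcal T_{N'}\subset\mathcal S\subset\mathcal T_N$, where $N'$ is $N$ times the shortest side of $C_j$.

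Distinct partitions have distinct values of $\ell$ almost surely, because the difference is a nonzero polynomial in Gaussian variables. By (A.3), $\bar m(N)=\sum_j\mathbb Em_{T_j}$, where $T_j$ maximizes $\ell$ over the class for $C_j$.

(a) Add a coordinate $d+1$, and split along it each leaf $A$ of $T_j$ with $g(A,d+1)>0$. These gains are independent of the process in the first $d$ coordinates. Since $d+1<d_c(q_j,r)$,

$$0\ge w(d+1,N)\ge\mathbb E\ell(T_j)+\mathbb Em_{T_j}\,\mathbb Eg_{q_j}^+\ge-\frac{rq_j}2+\mathbb Em_{T_j}\,\mathbb Eg_{q_j}^+.$$

(b) Choose $j$ and $N_0$ such that $w(d,N_0)>0$ for $q=q_j$. For $N'\ge N_0$, optimizing separately in $(N'/N_0)^d$ subcubes gives $\mathbb E\ell(T_j)\ge(N'/N_0)^dw(d,N_0)$. By (3.1)–(3.3),

$$\mathbb E\exp\{\ell(T_j)/2-m_{T_j}\log(4d/\Delta)\}\le1.$$

Jensen's inequality gives $2\log(4d/\Delta)\,\mathbb Em_{T_j}\ge\mathbb E\ell(T_j)$. This proves the claim for large $N$, and decreasing $c$ covers the remaining $N$. ∎

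### A.5. Proof of Theorem 4.3

If $4d\le\Delta$, then (3.1)–(3.3) give $\mathbb E\max_Te^{\ell(T)/2}\le1$, so $w(d,N)\le0$. This is the lower bound.

For the upper bound, first suppose that $\Delta$ is bounded. Then $(q,r)$ lies in a compact set. The $d$ gains at the root are independent and unbounded above, so $w(d,2)>0$ once $d$ exceeds a constant.

It remains to consider sequences with $\Delta\to\infty$, and to show that eventually $w(d,2)>0$ for $d=\lceil s\Delta\rceil$. There are two cases, for which we fix parameters $a$ and $\kappa$.

- **Case 1:** $q\to\infty$ and $s>1/2$ is fixed. Put $a=q^{2/3}$ and $\kappa=\lceil\log^2q\rceil$.
- **Case 2:** $q$ is bounded and $s$ is a large constant. Put $a=2$ and $\kappa=1$.

In both cases $\kappa a=o(\log\Delta)$. Let $\nu$ be the law of $g_q$, and let $\tilde\nu(dx)=\Delta e^{x/2}\nu(dx)$. Completing the square shows that $\tilde\nu$ is the law of $\sigma\chi_q\xi$, where $\xi$ is an independent standard normal and $\sigma^2=r/(1+r/4)$. For $r\ge r_0$, $\sigma$ is bounded above and away from zero.

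Gains in overlapping cells are dependent. We will extract a branching random walk from them, and apply the second moment method with a barrier, as in Addario-Berry and Reed (2009).

**Step 1: Two gains are rarely both large.** Let $g,g'$ be gains whose Haar functions have inner product $\rho$, with $\rho^2\le1/2$. Integrating first over $Z'$ and then over $Z$,

$$\mathbb Ee^{(g+g')/2}=\big(1+r(1-\rho^2)/4\big)^{-q}\le(1+r/8)^{-q}\le\Delta^{-1-c_0}.$$

Here $c_0\in(0,1]$ depends only on $r_0$. It exists because the ratio $2\log(1+r/8)/\log(1+r/4)$ is continuous, exceeds one, and tends to two.

Put $M=\lfloor\Delta^{c_0/10}\rfloor$. Let $\Gamma$ consist of the $x\in[-a,a]$ such that $\mathbb P(g'\ge-a\mid g=x)\le M^{-2}$ for every $\rho\in\{0\}\cup\{2^{-i/2}:1\le i\le M\}$. Markov's inequality gives $\mathbb P(g\ge-a,\,g'\ge-a)\le e^a\Delta^{-1-c_0}$. Therefore, eventually,

$$\tilde\nu([-a,a]\setminus\Gamma)\le(M+1)M^2e^{3a/2}\Delta^{-c_0}\le1/M,\qquad \nu(\Gamma)\le e^{a/2}/\Delta.$$

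**Step 2: Exploration.** We visit distinct cells $A_1,A_2,\dots$ and maintain a set $U$ of *used* coordinates, initially empty. Each visited cell is chosen from the history, and is defined by fixing the first binary digit of some used coordinates. On visiting $A_i$, we check for each $k\notin U$ whether $g(A_i,k)\in\Gamma$. If so, we reveal this gain and add $k$ to $U$.

Fix a possible sequence of cells and used sets up to visit $i$. For each $k$, let $\Phi_k$ consist of the functions $\phi_{A_j,k}$ checked at visits $j\le i$. These families are mutually orthogonal. Indeed, suppose that $k'\ne k$ enters $U$ no earlier than $k$, or never. Then the functions in $\Phi_k$ do not depend on coordinate $k'$, while those in $\Phi_{k'}$ integrate to zero along it.

Thus, given the history, the gains $g(A_i,k)$ for $k\notin U$ are independent. Each is conditioned only on $g(A_j,k)\notin\Gamma$ for all $j<i$.

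Suppose that $i\le M$ and $|U|\le M$. For $j<i$, the inner product of $\phi_{A_i,k}$ and $\phi_{A_j,k}$ is $|A_i\cap A_j|/\sqrt{|A_i||A_j|}$, one of the values listed in Step 1. So on $\Gamma$, the conditional law of $g(A_i,k)$ has density with respect to $\nu$ between $1-1/M$ and $(1-M\nu(\Gamma))^{-1}\le2$.

Among the first $d-M$ unused coordinates, *retain* each revealed split with probability $1-1/M$ divided by this density. Each visit then makes $d-M$ trials, independent of each other and of the past. Each trial yields a retained gain with subprobability law $(1-1/M)\nu|_\Gamma$.

**Step 3: Rounds.** A *round* visits a starting cell, then both children of each retained split, and so on, until it has produced $\kappa$ generations of splits. It is aborted if it adds more than $\sqrt M$ coordinates to $U$. It *succeeds* if it is not aborted and finds a chain of $\kappa$ nested retained splits with total gain at least one.

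We run at most $O(\log\Delta)$ rounds in succession and stop at the first failure. Hence $i\le M$ and $|U|\le M$ before every visit. A visit adds at most $2d\nu(\Gamma)\le4se^{a/2}$ coordinates on average. A round therefore adds at most $\kappa(8se^{a/2})^\kappa=\Delta^{o(1)}$ on average, and is aborted with probability $o(1)$. Until then, it agrees with the branching random walk generated by the independent trials of Step 2.

We claim that each round succeeds with conditional probability at least $3/4$. In Case 2,

$$\nu(\Gamma\cap[1,2])\ge\frac{\tilde\nu([1,2])-1/M}{e\Delta}\ge\frac c\Delta,$$

which proves the claim for large $s$.

In Case 1, put $s'=(d-M)(1-1/M)/\Delta$, so that $s'\to s$. Let $\mathcal N$ count the chains of the branching random walk whose partial sums satisfy $S_j\le-\sqrt q$ for $1\le j<\kappa$ and $S_\kappa\in[1,2]$. Changing measure,

$$\mathbb E\mathcal N\ge(2e)^{-1}(2s')^\kappa\tilde P,$$

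where $\tilde P$ is the probability that $\kappa$ independent $\tilde\nu$-steps lie in $\Gamma$ and satisfy these constraints.

A sum of $i$ such steps has the law of $\sigma\chi_{iq}\xi$. Its density is at least $c/\sqrt{iq}$ on $[-4\sqrt q,4\sqrt q]$. The constraints on the partial sums hold if three events occur:

- The first step lies in $[-2\sqrt q,-\sqrt q]$. This has probability at least $c$.
- The next $\kappa-2$ steps have nonpositive partial sums and total in $[-\sqrt q,0]$. This has probability at least $c\kappa^{-3/2}$, because any sequence with nonpositive total has a cyclic shift with nonpositive partial sums.
- The last step brings $S_\kappa$ into $[1,2]$. Given the preceding steps, this has probability at least $c/\sqrt q$.

Also $\tilde\nu(\Gamma^c)\le Ce^{-cq^{1/3}}+1/M$. Hence $\tilde P\ge c'\kappa^{-3/2}q^{-1/2}$ eventually. Since $2s>1$, we get $\mathbb E\mathcal N\to\infty$.

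Pairs of chains with different first splits contribute at most $(\mathbb E\mathcal N)^2$ to $\mathbb E\mathcal N^2$. Suppose that two counted chains share exactly $j$ splits, where $1\le j<\kappa$. The rest of the second chain uses trials independent of the first chain, and must gain at least $\sqrt q$. By Markov's inequality, the expected number of such continuations is at most $(2s')^\kappa e^{-\sqrt q/2}$. Therefore

$$\operatorname{Var}\mathcal N\le\mathbb E\mathcal N\big(1+\kappa(2s')^\kappa e^{-\sqrt q/2}\big)=(1+o(1))\,\mathbb E\mathcal N.$$

So $\mathbb P(\mathcal N>0)\to1$, which proves the claim.

**Step 4: Assembling a tree.** Let $R$ be the least positive integer with $(3/2)^R>rq$. Then $R=O(\log\Delta)$. For each word in $\{\text{left},\text{right}\}^{R-1}$, run up to $R$ rounds from the root. After each success, pick a successful chain by a fixed rule, and start the next round in the child of its last split named by the next letter. That child has not been visited.

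Use the same auxiliary randomness for words with a common prefix. The chosen chains then fit together into one tree $T$. No coordinate is split twice along a path, so $T\in\mathcal T_2$. The expected number of successful rounds at level $R$ is at least $2^{R-1}(3/4)^R$, and every chain gains at least one. By (3.2),

$$w(d,2)\ge-\tfrac12rq+\tfrac12(3/2)^R>0.\qquad∎$$

### A.6. Proof of Theorem 4.4

**Part (a).** By (A.5), we can choose $u$, $\delta$ and a lower bound on $n_0$ such that $t<r$ and $4d\gamma<1$. Taking $\alpha=1/2$ in (A.1) gives

$$(r-t)n_1H(\hat T)+m_{\hat T}\log\frac1{4d\gamma}\le-\tfrac12L(\hat T)+O_P(1).$$

With probability tending to one, $T^*$ is admissible, and then $L(\hat T)\ge L(T^*)=O_P(1)$. Thus $m_{\hat T}=O_P(1)$. Up to an arbitrarily small probability, $\hat T$ therefore lies in a fixed finite set of trees. As in Appendix A.4, it refines $T^*$ with probability tending to one. Each fixed refining tree has $K(T)=O_P(1/n)$, so the same holds for $\hat T$.

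In the limit (A.3), exact recovery fails if one of the independent gains $g(C_j,k)$ is positive. This has probability $1-\prod_j(1-\pi(q_j))^d\ge1-e^{-\beta}$.

Conversely, failure requires a nontrivial tree on some $C_j$ with nonnegative total gain. A sum of $s$ independent gains has the law of $g_{sq}$. By the description of $\tilde\nu$ in Appendix A.5,

$$\pi(q)\Delta(q,r)=\mathbb E[e^{-\sigma\chi_q\xi/2};\,\xi>0].$$

This decreases in $q$, so $\pi(sq)\le\pi(q)\Delta(q,r)^{1-s}$. A union bound gives

$$\limsup_n\mathbb P\big(\Pi(\hat T)\ne\Pi(T^*)\big)\le\sum_jd\,\pi(q_j)\sum_{s\ge1}\mathrm{Cat}_s\Big(\frac d{\Delta(q_j,r)}\Big)^{s-1}\le4\beta.\tag{A.6}$$

**Part (b).** Choose $j$ and $N_0$ such that $w=w(d,N_0)>0$ for $q=q_j$. We first show that $n_0L(\hat T)/n$ is positive and bounded away from zero in probability. It suffices to find $c>0$ such that

$$\mathbb P\big(L(\hat T)\ge cn/\lambda\big)\to1\tag{A.7}$$

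for every sequence $\lambda$ with $\lambda/n_0\to\infty$ and $n/\lambda\to\infty$, since $\lambda/n_0$ may diverge arbitrarily slowly.

Changing $\lambda$ by a factor of at most two, divide $C_j$ by a fixed complete DPT into $Q$ blocks, each with expected training count $\lambda$. For a block $B$, let $W_B$ be the maximum of $\sum_AL(A)$ over its admissible partitions in the rescaled class $\mathcal T_{N_0}$. Put $W_B=0$ if $n_B<n_0$. By (A.3), $W_B$ converges in law to a variable with mean $w$.

These variables are uniformly integrable. For the positive parts, use $\mathbb Ee^{W_B}\le|\mathcal T_{N_0}|+1$. For the negative parts, note that $W_B\ge L_B:=L(B)\mathbf 1\{n_B\ge n_0\}$. Assumption 4.2 and Chernoff's bound give

$$\mathbb EL_B=-r\lambda\,\mathbb E\big[K(f_j,\hat f^{(n_B)});\,n_B\ge n_0\big]\to-rq_j/2.$$

Since $L_B\Rightarrow g_{q_j}$, its mean converges to the mean of the limit, and $\mathbb Ee^{L_B}=1$, the variables $L_B$ are uniformly integrable.

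Given all the block counts, the $W_B$ are independent, and (A.3) holds conditionally on typical counts. Truncation and Chebyshev's inequality now yield $Q^{-1}\sum_BW_B\to w$ in probability.

To obtain an admissible tree, descend from $C_j$ toward the blocks, stopping at any node that has a child with fewer than $n_0$ training points. A node at height $i\ge1$ above the blocks is a stopping node with probability at most $2e^{-2^i\lambda/16}$. Each block is therefore lost with probability $o(1)$. By uniform integrability, the lost blocks contribute $o_P(Q)$.

Given the training covariates, an admissible stopping node $A$ at height $i$ satisfies $\mathbb EL(A)^+\le1$ and $\mathbb EL(A)\ge-C2^i\lambda$. There are $2^{-i}Q$ nodes at that height. The expected total loss at stopping nodes is thus at most

$$C'Q\lambda\sum_{i\ge1}e^{-2^i\lambda/16}=o(Q).$$

Leaving the other true leaves unsplit contributes $O_P(1)$. Hence $L(\hat T)\ge(w-o_P(1))Q$, which proves (A.7).

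Now apply (A.1) with $\alpha=1/2$, $t=0$ and $\gamma=1$:

$$\tfrac12L(\hat T)+n_2H(\hat T)\le m_{\hat T}\log(4d)+O_P(1).$$

Since $m_{\hat T}\le n_1/n_0$, this gives $m_{\hat T}\asymp_Pn/n_0$ and $H(\hat T)=O_P(1/n_0)$.

Finally, (A.5) gives $\gamma\le1/(8d)$ for a large constant $u$ and all large $n_0$. Taking $\alpha=0$ in (A.1), we obtain $tn_1H(\hat T)\ge m_{\hat T}\log2-O_P(1)$. This is the matching lower bound on $H(\hat T)$. ∎

## References

Addario-Berry, L. and Reed, B. (2009). Minima in branching random walks. *Ann. Probab.* 37, 1044–1079.

Arlot, S. and Celisse, A. (2010). A survey of cross-validation procedures for model selection. *Statist. Surveys* 4, 40–79.

Arlot, S. and Lerasle, M. (2016). Choice of V for V-fold cross-validation in least-squares density estimation. *J. Mach. Learn. Res.* 17. arXiv:1210.5830.

Barron, A. and Cover, T. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37, 1034–1054.

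Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* 138, 33–73.

Elomaa, T. and Kääriäinen, M. (2001). An analysis of reduced error pruning. *J. Artificial Intelligence Res.* 15, 163–187.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* 11, 286–295.

Liu, H., Chen, X., Lafferty, J. and Wasserman, L. (2010). Graph-valued regression. arXiv:1006.3972.

Oates, T. and Jensen, D. (1999). Toward a theoretical understanding of why and when decision tree pruning algorithms fail. *Proc. AAAI* 16.

Scott, C. and Nowak, R. (2006). Minimax-optimal classification with dyadic decision trees. *IEEE Trans. Inform. Theory* 52, 1335–1353.

Shao, J. (1993). Linear model selection by cross-validation. *J. Amer. Statist. Assoc.* 88, 486–494.

Shibata, R. (1981). An optimal selection of regression variables. *Biometrika* 68, 45–54.

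van der Laan, M., Dudoit, S. and Keleş, S. (2004). Asymptotic optimality of likelihood-based cross-validation. *Stat. Appl. Genet. Mol. Biol.* 3.

Wegkamp, M. (2003). Model selection in nonparametric regression. *Ann. Statist.* 31, 252–273.

Xu, Z., Ghosh, S. and Tan, Y. S. (2026). On the statistical optimality of optimal decision trees. arXiv:2603.05340.

Yang, Y. (2007). Consistency of cross validation for comparing regression procedures. *Ann. Statist.* 35, 2450–2473.

Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* 34, 2180–2210.
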